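# Exact Recovery of the Linear Multiplier in SDEs Driven by General Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when the multiplier in $dX_t=\theta(t)X_t\,dt+\epsilon\,dG_t$ can be computed without error from one path on a bounded interval, at a fixed noise level. For every continuous Gaussian process $G$, we show that a Gaussian prior on the drift has a Gaussian posterior with an explicit covariance, even when there is no likelihood. Under a mild nondegeneracy assumption, we obtain a necessary and sufficient condition for exact recovery on a whole Sobolev space. We also find the sharp threshold $\beta=\alpha-\frac12$ between the Hölder orders of the multiplier and the noise, and show that adding independent noise to a fractional Brownian motion can improve the minimax rate to $\epsilon$.

## 1 Introduction

Kernel estimation of a time-varying drift under small noise is treated in Kutoyants (1994) for the Wiener process and in Mishra and Prakasa Rao (2011) for fractional Brownian motion. Parametric models with more general Gaussian noise are studied in El Machkouri et al. (2015), Chen and Zhou (2020) and Mishura et al. (2026). Prakasa Rao (2022) asks how well the multiplier can be estimated when the noise is an arbitrary Gaussian process with Hölder paths, and states that kernel estimators attain the rate $\epsilon$. However, the variance in equation (4.2) of that paper is that of $\int KG\,dt$ rather than $\int K\,dG$, and Theorem 5.1 below shows that this rate is not attainable in general.

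Kernel methods use only the deterministic trend of $X$. But the multiplier also acts on the noise, and for a general Gaussian process this action can carry an infinite amount of information. The laws of $X$ are then mutually singular, and arguments based on their likelihood ratios do not apply. The purpose of this paper is to determine what one path reveals, assuming that the law of $G$ is known.

Theorem 3.1 gives the conditional law of a Gaussian drift for every continuous Gaussian noise. It allows nonlinear drifts in any dimension. Theorem 3.2 characterizes the linear functionals that can be computed exactly for every nonrandom multiplier. Theorem 3.3 gives the threshold $\beta=\alpha-\frac12$. Theorem 5.1 decides when the rate $\epsilon$ is attainable for a fractional Brownian motion perturbed by spectral lines.

For Wiener noise, Theorem 3.1 belongs to the theory of conditionally Gaussian processes (Liptser and Shiryaev (2001); see also Papaspiliopoulos et al. (2012)). Fractional noise can be handled by a Girsanov transformation (Kleptsyna et al. (2000)), and a likelihood is available more generally through Ramer (1974). These methods require the integrated drift to lie in the Cameron–Martin space of the noise. We remove that requirement, which is what makes exact recovery possible. The minimax step in the proof of Theorem 3.2 follows an idea used for random design regression by Pathak et al. (2024). A gain of half a derivative like that in Theorem 3.3 was found by Datta and Stein (2025) for a regression slope between Gaussian fields.

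## 2 Preliminaries

Let $G=\{G_t,0\le t\le1\}$ be a centered Gaussian process with continuous paths and $G_0=0$. Fix $\epsilon>0$ and $x_0$. We observe the solution of
$$X_t=x_0+\int_0^t\theta(s)X_s\,ds+\epsilon G_t,\qquad 0\le t\le1,\tag{2.1}$$
where $\theta\in C=C[0,1]$. Write $Vf=\int_0^\cdot f(s)\,ds$ and $V_\theta f=V(\theta f)$. The Volterra operator $I-V_\theta$ is invertible on $C$. With $x_t=x_0\exp\int_0^t\theta$, Gronwall's lemma gives
$$\|X-x\|_\infty\le\epsilon e^{\|\theta\|_\infty}\|G\|_\infty.\tag{2.2}$$

A functional $\ell(\theta)$ is *exactly recoverable* on a class $\Theta$ if there is a Borel function $F$ such that $F(X)=\ell(\theta)$ almost surely for every $\theta\in\Theta$. The multiplier is exactly recoverable if every value $\theta(t)$ is.

We write $C^\beta$ for the Hölder spaces, with $C^0=C$, and $W^{r,2}$ for the Sobolev spaces on $[0,1]$. The Cameron–Martin space of $G$ is $\mathbb H$. Its norm $|\cdot|_{\mathbb H}$ is set to $\infty$ outside $\mathbb H$, and likewise for other Cameron–Martin spaces. Let $\Lambda$ be the space of finite linear combinations of evaluations of a path at dyadic points. The letter $c$ denotes positive constants that may change from line to line.

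The next two lemmas are standard consequences of Gaussian measure theory (cf. Bogachev (1998)).

**Lemma 2.1:** *Let $b$ be a Gaussian element of a separable Banach space $\mathbb D$, with Cameron–Martin space $\mathbb K$. Let $U$ be an independent continuous Gaussian process with Cameron–Martin space $\mathbb U$. Let $T$ be a bounded linear map from $\mathbb D$ to the continuous paths. Then, for $\ell\in\mathbb D^*$,*
$$\inf_{\lambda\in\Lambda}\operatorname{Var}\big(\ell(b)-\lambda(Tb+U)\big)=\sup\{\ell(\phi)^2:|\phi|_{\mathbb K}^2+|T\phi|_{\mathbb U}^2\le1\}.$$
*The residual $b-E[b\mid Tb+U]$ is independent of $Tb+U$, and its Cameron–Martin space is $\{\phi\in\mathbb K:T\phi\in\mathbb U\}$.*

**Proof:** The variance of a continuous linear functional of $(b,U)$ is its squared norm on $\mathbb K\oplus\mathbb U$. Hence the left side is the squared distance from $\ell$ to the space of functionals $(\phi,u)\mapsto\lambda(T\phi+u)$. This equals the squared norm of $\ell$ on their common kernel $\{u=-T\phi\}$, which is the right side.

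The residual is Gaussian and uncorrelated with $Tb+U$. The left side is the variance of $\ell$ applied to the residual, and this identifies its Cameron–Martin space. ∎

**Lemma 2.2:** *Let $U$ be a continuous Gaussian process, not necessarily centered, with Cameron–Martin space $\mathbb U$. If $V_\theta U\in\mathbb U$ almost surely, then $U$ and $(I-V_\theta)U$ have equivalent laws.*

**Proof:** Write $U=m+U^0$ with $U^0=\sum\xi_je_j$, where $(e_j)$ is an orthonormal basis of $\mathbb U$ and the $\xi_j$ are independent standard normal variables. By the symmetry of $U^0$, both $V_\theta m$ and $V_\theta U^0$ lie in $\mathbb U$ almost surely. The latter is Gaussian and so has a finite second moment in $\mathbb U$.

Since $V_\theta e_j=E[\xi_jV_\theta U^0]$, Bessel's inequality shows that $V_\theta$ is a Hilbert–Schmidt operator on $\mathbb U$. The operator $I-V_\theta$ is injective, so it is invertible on $\mathbb U$ by the Fredholm alternative. The Feldman–Hájek theorem now gives the result. ∎

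## 3 Exact Recovery of the Drift

For the first theorem, let $G$ take values in $\mathbb R^d$ and consider
$$X_t=x_0+\int_0^tb(s,X_s)\,ds+\epsilon G_t.\tag{3.1}$$

$(A_1)$ $\mathbb D$ is a separable Banach space of continuous functions $b:[0,1]\times\mathbb R^d\to\mathbb R^d$ satisfying $|b(t,0)|\le\|b\|$ and $|b(t,y)-b(t,z)|\le\|b\|\,|y-z|$. The drift is a Gaussian element of $\mathbb D$, independent of $G$, with Cameron–Martin space $\mathbb K$.

For a continuous path $w$, define
$$T_w\phi=\int_0^\cdot\phi(s,w_s)\,ds,\qquad \mathcal N(w)=\{\phi:T_w\phi\in\mathbb H\}.$$
Thus $\mathcal N(w)$ consists of the changes of drift that the noise can absorb along $w$. In the model (2.1) we identify $\phi(t)$ with the drift $\phi(t)y$, so that $T_w\phi=V(\phi w)$. For $\ell\in\mathbb D^*$, let
$$v_\ell(w)=\sup\{\ell(\phi)^2:|\phi|_{\mathbb K}^2+\epsilon^{-2}|T_w\phi|_{\mathbb H}^2\le1\}.$$
By Lemma 2.1, $v_\ell$ is an infimum of continuous functions of $w$, and hence is Borel.

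**Theorem 3.1:** *Let $G$ be any centered continuous Gaussian process with $G_0=0$, and suppose that $(A_1)$ holds. Then the conditional law of $b$ given $X$ is almost surely Gaussian, and for each $\ell\in\mathbb D^*$,*
$$\operatorname{Var}(\ell(b)\mid X)=v_\ell(X)\quad\text{a.s.}$$
*In particular, $\ell(b)=E[\ell(b)\mid X]$ almost surely on the event that $\ell$ vanishes on $\mathbb K\cap\mathcal N(X)$. Off this event, $F(X)\ne\ell(b)$ almost surely for every Borel function $F$.*

We now return to (2.1) with a nonrandom multiplier and introduce the following condition.

$(A_2)$ There is $\gamma\in(0,\frac12)$ such that $Vf\in\mathbb H$ for all $f\in C^\gamma$.

The Cameron–Martin space of a fractional Brownian motion $B^H$ contains $V(L^2)$ if $H\le\frac12$. If $H>\frac12$, it equals $V(W^{H-1/2,2})$ with an equivalent norm (Decreusefond and Üstünel (1999), Samko et al. (1993)). Cameron–Martin spaces of independent summands add. Hence $(A_2)$ holds for the sum of $B^H$, with any $H\in(0,1)$, and an arbitrary independent continuous Gaussian process.

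**Theorem 3.2:** *Suppose that $(A_2)$ holds. Let $\mathbb S$ be a separable Hilbert space continuously embedded in $C^\gamma$, for instance $W^{r,2}$ with $r\ge1$, and let $\ell\in\mathbb S^*$. The following are equivalent.*

*(i) $\ell(\theta)$ is exactly recoverable on $\mathbb S$.*

*(ii) $\ell(\theta)$ is exactly recoverable on some ball of $\mathbb S$ of positive radius.*

*(iii) For every Hilbert–Schmidt operator $A$ on $\mathbb S$, almost surely $\ell$ vanishes on*
$$\Big\{\phi\in A(\mathbb S):\int_0^\cdot\phi(s)G_s\,ds\in\mathbb H\Big\}.$$

Condition (iii) involves neither $\epsilon$ nor $x_0$. For $\mathbb S=W^{r,2}$, it holds if $\ell$ almost surely vanishes on $W^{r,2}\cap\mathcal N(G)$. It fails if, for some $r'>r+\frac12$, the functional $\ell$ is nonzero on $W^{r',2}\cap\mathcal N(G)$ with positive probability.

The next result does not assume $(A_2)$. Processes with stationary increments are understood to be defined on $\mathbb R$.

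**Theorem 3.3:** *Let $0<\alpha<1$ and $\beta\ge0$.*

*(a) If $\beta>\alpha-\frac12$, there is a Gaussian process with stationary increments and $E(G_t-G_s)^2\asymp|t-s|^{2\alpha}$ on $[0,1]$ for which the multiplier is exactly recoverable on all of $C^\beta$.*

*(b) Let $\beta<\alpha-\frac12$, $x_0\neq0$ and $E(G_t-G_s)^2\le c|t-s|^{2\alpha}$. Suppose that $\mathbb H$ contains a nonzero $C^2$ function, as it does for every nonzero $G$ with stationary increments. Then the multiplier is not exactly recoverable on $\{\|\theta\|_{C^\beta}\le L\}$ for any $L>0$.*

**Remarks:** For $\alpha<\frac12$, part (a) recovers every continuous multiplier. For the process constructed in (a), any two distinct continuous multipliers give mutually singular laws. By (b), pairwise singularity therefore does not imply exact recovery. We do not settle the boundary case $\beta=\alpha-\frac12$.

## 4 Proofs of Theorems 3.1–3.3

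**Proof of Theorem 3.1:** We add to $X$ a small auxiliary noise whose intensity grows rapidly in time. This noise creates a likelihood, while its rapid growth makes the action of the drift on it negligible.

*Step 1: comparison with an Euler scheme.* Let $B$ be a standard Brownian motion in $\mathbb R^d$ independent of $(b,G)$. Put
$$\sigma_n(t)=n^{-1}e^{n(t-1)},\qquad J^n_t=\int_0^t\sigma_n\,dB,\qquad Y^n=X+J^n.$$
Then $E\|J^n\|_\infty^2\to0$ and $E|J^n_t|^2\le d\,\sigma_n(t)^2/(2n)$.

Take a dyadic grid of mesh $2^{-k_n}$, and let $\underline s$ be the last grid point not exceeding $s$. For paths $w,y$, set
$$\rho_n(w,y)^2=\int_0^1|y_{\underline s}-w_s|^2\sigma_n(s)^{-2}\,ds.$$
We have
$$E[\rho_n(X,Y^n)^2\mid b,G]\le\frac dn+2\sigma_n(0)^{-2}\sup_s|X_s-X_{\underline s}|^2.\tag{4.1}$$
Choose $k_n\uparrow\infty$ so fast that the right side tends to zero in probability.

Define $\widetilde Y^n$ recursively by
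$$\widetilde Y^n=x_0+T^n_{\widetilde Y^n}b+\epsilon G+J^n,\qquad\text{where}\quad T^n_yb=\int_0^\cdot b(s,y_{\underline s})\,ds.$$
Condition on $(b,G)$, so that $X$ is fixed. Then $Y^n-X=J^n$, whereas $U=\widetilde Y^n-X$ solves
$$dU_s=\big[b(s,X_{\underline s}+U_{\underline s})-b(s,X_s)\big]\,ds+\sigma_n(s)\,dB_s.$$
Apply the Cameron–Martin formula on successive grid intervals. It shows that the relative entropy of the conditional law of $J^n$ with respect to that of $U$ is at most
$$\tfrac12\|b\|^2\,E[\rho_n(X,Y^n)^2\mid b,G].$$
By (4.1), Pinsker's inequality and bounded convergence,
$$d_{TV}\big(\operatorname{Law}(b,Y^n),\operatorname{Law}(b,\widetilde Y^n)\big)\to0.\tag{4.2}$$

*Step 2: the posterior in the Euler scheme.* The values of $\epsilon G+J^n$ at the positive grid points have a nondegenerate Gaussian density $p_n$. For fixed $b$, consider the map $y\mapsto y-x_0-T^n_yb$ on these grid values, with $y_0=x_0$. It subtracts from each value a function of the earlier values, so it is a bijection preserving Lebesgue measure. Given $b$, the grid values of $\widetilde Y^n$ therefore have density
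$$p_n(y-x_0-T^n_yb).$$

For fixed $y$, this is the likelihood of a Gaussian linear model in $b$. Hence, given that the grid values equal $y$, the variable $\ell(b)$ is normal with some mean $m_n(y)$ and with variance
$$v_n(y)=\min_{\lambda\in\Lambda_n}q(\lambda)^2,\qquad q(\lambda)^2=\operatorname{Var}\big(\ell(b)-\lambda(T^n_yb+\epsilon G+J^n)\big).$$
Here $\Lambda_n\subset\Lambda$ consists of the functionals supported on the grid, and $y$ is held fixed when the variance is computed.

*Step 3: convergence of the variance.* Fix paths $w$ and $y$. Define $\bar q$ in the same way as $q$, with $T_w$ in place of $T^n_y$. The Cameron–Martin norm of $T^n_yb-T_wb$ with respect to $J^n$ is at most $\|b\|\rho_n(w,y)$. Thus
$$|\lambda(T^n_yb-T_wb)|\le\|b\|\,\rho_n(w,y)\,(\operatorname{Var}\lambda(J^n))^{1/2}.$$
By independence, $\operatorname{Var}\lambda(J^n)\le\bar q(\lambda)^2$. It follows that
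$$|q(\lambda)-\bar q(\lambda)|\le(E\|b\|^2)^{1/2}\rho_n(w,y)\,\bar q(\lambda)\quad\text{for all }\lambda\in\Lambda_n.\tag{4.3}$$

The spaces $\Lambda_n$ increase to $\Lambda$, and $\operatorname{Var}\lambda(J^n)\to0$ for each fixed $\lambda$. Lemma 2.1 therefore gives $\min_{\Lambda_n}\bar q^{\,2}\to v_\ell(w)$ for every $w$. Together with (4.1) and (4.3), this proves that
$$v_n(Y^n)\to v_\ell(X)\quad\text{in probability}.\tag{4.4}$$

*Step 4: passage to the limit.* Let $\chi(u)=E[e^{iu\ell(b)}\mid X]$, computed from a regular conditional law. Let $\mathcal F_n$ be generated by the grid values of $Y^n$. Since $B$ is independent of $(b,G)$,
$$E[e^{iu\ell(b)}\mid\mathcal F_n]=E[\chi(u)\mid\mathcal F_n].$$
The right side tends to $\chi(u)$ in $L^1$. Indeed, $\chi(u)$ can be approximated in $L^1$ by bounded continuous functions of $X$, and the linear interpolation of the grid values of $Y^n$ tends to $X$ uniformly in probability.

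Put $\chi_n(u,y)=\exp(ium_n(y)-u^2v_n(y)/2)$. By Step 2,
$$E\big[(e^{iu\ell(b)}-\chi_n(u,\widetilde Y^n))\,g(\widetilde Y^n)\big]=0$$
for every Borel function $g$ of the grid values with $|g|\le1$. By (4.2), the same expression with $Y^n$ in place of $\widetilde Y^n$ tends to zero uniformly in $g$. Hence $\chi_n(u,Y^n)\to\chi(u)$ in $L^1$. Using (4.4), we obtain
$$e^{ium_n(Y^n)}\to\chi(u)e^{u^2v_\ell(X)/2}\quad\text{in probability}.$$

Almost surely, the limit has modulus one and is multiplicative for rational $u$. It is also continuous in $u$, so it equals $e^{ium}$ for some real $m=m(X)$. Thus the conditional law of $\ell(b)$ is $N(m,v_\ell(X))$.

Apply this to a countable weak-star sequentially dense subset of $\mathbb D^*$. Pointwise limits of normal variables are normal, so the conditional law of $b$ is Gaussian. Finally, $v_\ell(X)=0$ exactly when $\ell$ vanishes on $\mathbb K\cap\mathcal N(X)$, and a normal law with positive variance has no atoms. ∎

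**Proof of Theorem 3.2:** Dividing (2.1) by $\epsilon$, we may take $\epsilon=1$. Since $X-G\in C^1$, condition $(A_2)$ gives
$$\mathbb S\cap\mathcal N(X)=\mathbb S\cap\mathcal N(G).\tag{4.5}$$

Clearly (i) implies (ii). Suppose that (iii) fails for some $A$, and take any ball. Let $\theta$ be Gaussian and independent of $G$, with covariance $AA^*$ and mean at the center of the ball. Its Cameron–Martin space is $A(\mathbb S)$. By independence and (4.5), there is positive probability that $\theta$ lies in the ball and $v_\ell(X)>0$. By Theorem 3.1, every estimator is almost surely wrong on this event. Hence (ii) implies (iii).

It remains to prove that (iii) implies (i).

*Step 1: reduction to a regression with independent design.* Let $B$ be a Brownian motion independent of $G$, and put $\Gamma=G+B$. By Lemma 2.1,
$$B=m(\Gamma)+B^\perp,$$
where $m$ is a Borel map and $B^\perp$ is centered Gaussian and independent of $\Gamma$. The Cameron–Martin space of $B^\perp$ is $\mathbb U=\mathbb H\cap V(L^2)$. Note that
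$$V(C^\gamma)\subset\mathbb U\subset C^\gamma.\tag{4.6}$$

Let $\widetilde\Gamma=X-x_0+B$, and write $\sim$ for equivalence of laws. We claim that, for every $\theta\in\mathbb S$,
$$\big(m(\widetilde\Gamma)-B,\ \widetilde\Gamma\big)\sim\big(V(\theta\Gamma)-B^\perp,\ \Gamma\big).\tag{4.7}$$
The left side can be computed from $X$ and $B$ without knowing $\theta$.

We have $\widetilde\Gamma=\Gamma+V(\theta X)$. Conditionally on $G$, the last term is a Cameron–Martin shift of $B$, so $(X,\widetilde\Gamma)\sim(X,\Gamma)$. Set $Y=X-x_0-\Gamma=V(\theta X)-B$. Then
$$(-B,\widetilde\Gamma)\sim(Y,\Gamma)$$
and
$$(I-V_\theta)Y=x_0V\theta+V(\theta\Gamma)-m(\Gamma)-B^\perp.$$

By (4.6), $I-V_\theta$ maps $\mathbb U$ into itself. It is also onto. Indeed, if $g-V_\theta g\in\mathbb U$ with $g\in C$, then $g\in C^\gamma$, so $V_\theta g\in\mathbb U$ and $g\in\mathbb U$. Consequently, given $\Gamma$, the process $Y$ is Gaussian with Cameron–Martin space $\mathbb U$.

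Moreover $Y\in C^\gamma$ almost surely, so $V_\theta Y\in\mathbb U$. Lemma 2.2, applied conditionally on $\Gamma$, gives $(Y,\Gamma)\sim((I-V_\theta)Y,\Gamma)$. Removing the shift $x_0V\theta\in\mathbb U$ and adding $m$ of the second coordinate to the first proves (4.7).

*Step 2: a minimax argument.* Let $\mathcal L$ be the convex set of Borel maps $w\mapsto\lambda_w\in\Lambda$ that take finitely many values. For $\lambda\in\mathcal L$, define
$$r(\lambda,\theta)=E\big(\ell(\theta)-\lambda_\Gamma(V(\theta\Gamma))\big)^2+E\,\lambda_\Gamma(B^\perp)^2.$$
This is the mean squared error of $\lambda_\Gamma(V(\theta\Gamma)-B^\perp)$ as an estimator of $\ell(\theta)$.

The closed unit ball $\mathbb S_1$ is weakly compact, and on it weak convergence implies uniform convergence. So $r(\lambda,\cdot)$ is weakly continuous on $\mathbb S_1$. For probability measures $\pi$ on $\mathbb S_1$, the integral $\int r(\lambda,\theta)\,\pi(d\theta)$ is convex in $\lambda$, and is affine and continuous in $\pi$. These measures form a compact convex set, so the minimax theorem of Fan (1953) gives
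$$\inf_{\lambda\in\mathcal L}\max_{\theta\in\mathbb S_1}r(\lambda,\theta)=\max_\pi\inf_{\lambda\in\mathcal L}\int r(\lambda,\theta)\,\pi(d\theta).\tag{4.8}$$

The integral depends on $\pi$ only through its second moment operator $Q$, whose trace is at most one. We may therefore replace $\pi$ by $N(0,Q)$. The Cameron–Martin space of this law is $\mathbb K=A(\mathbb S)$, where $A=Q^{1/2}$ is Hilbert–Schmidt.

Enumerate the elements of $\Lambda$ with rational coefficients, starting with $0$. For each value of $\Gamma$, choose among the first $n$ the one with the smallest conditional Bayes risk. By dominated convergence and Lemma 2.1, the infimum on the right of (4.8) is at most
$$E\sup\{\ell(\phi)^2:|\phi|_{\mathbb K}^2+|V(\phi\Gamma)|_{\mathbb U}^2\le1\}.$$
Since $\phi B\in C^\gamma$, we have $V(\phi\Gamma)\in\mathbb U$ if and only if $V(\phi G)\in\mathbb H$. The last expectation is therefore zero by (iii), and both sides of (4.8) vanish.

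*Step 3: the estimator.* Choose $\lambda^n\in\mathcal L$ with $r(\lambda^n,\cdot)\le2^{-n}$ on $\mathbb S_1$. Then $r(\lambda^n,\theta)\le2^{-n}\max(1,\|\theta\|_{\mathbb S}^2)$ on all of $\mathbb S$. Define $F_0(y,w)=\lim_n\lambda^n_w(y)$ where a finite limit exists, and $F_0=0$ elsewhere. By the Borel–Cantelli lemma and (4.7),
$$F_0\big(m(\widetilde\Gamma)-B,\widetilde\Gamma\big)=\ell(\theta)\quad\text{a.s., for every }\theta\in\mathbb S.$$
To remove the randomization, take the arctangent of the left side, integrate over $B$ with $X$ fixed, and take the tangent. By Fubini's theorem, the resulting Borel function of $X$ equals $\ell(\theta)$ almost surely. ∎

**Proof of Theorem 3.3 (a):** Decreasing $\beta$ if necessary, assume that $\beta<\alpha$. With independent standard normal variables $\xi_k,\xi_k'$, let
$$Z_t=\sum_{k\ge1}k^{-\alpha-1/2}(\xi_k\cos4\pi kt+\xi_k'\sin4\pi kt),\qquad G_t=\xi_0t+Z_t-Z_0.$$
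The process $G$ has stationary increments, and for $0<h\le1$,
$$E(G_{t+h}-G_t)^2=h^2+4\sum_kk^{-2\alpha-1}\sin^2(2\pi kh)\asymp h^{2\alpha}.$$

Almost surely $Z,X\in C^\beta$, and $R=X-\epsilon Z$ has a derivative in $C^\beta$. Since $Z$ has period $\frac12$, the observable process $D_t=X_{t+1/2}-X_t$ is differentiable. Writing $\delta(t)=\theta(t+\frac12)-\theta(t)$, we have
$$D'_t=(\theta X)(t+\tfrac12)-(\theta X)(t)=\theta(t+\tfrac12)D_t+\delta(t)X_t.\tag{4.9}$$

We first recover $\delta$. Let $\Delta f(t)=f(t+h)-2f(t)+f(t-h)$, where $h=2^{-j}\to0$. Then
$$\nu_h:=E(\Delta Z_t)^2=16\sum_kk^{-2\alpha-1}\sin^4(2\pi kh)\asymp h^{2\alpha}.$$
Each term of this series is at most $ch^{2\alpha+1}$. By Bessel's inequality, for nonrandom $g$,
$$E\Big(\int_0^1g\,\Delta Z\,dt\Big)^2\le ch^{2\alpha+1}\|g\|_2^2.\tag{4.10}$$

A quadratic form in independent standard normal variables has variance at most twice the squared Hilbert–Schmidt norm of its matrix. Thus, for $U$ centered and jointly Gaussian with $Z$, and $U^*$ an independent copy of $U$,
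$$\operatorname{Var}\int gU\,\Delta Z\,dt\le2E\Big(\int gU^*\Delta Z\,dt\Big)^2\le ch^{2\alpha+1}E\|gU\|_2^2.\tag{4.11}$$

Fix $\varphi\in C_c^\infty(0,\frac12)$. We claim that, almost surely,
$$\frac1{\epsilon^2\nu_h}\int\varphi\,\Delta D'\,\Delta X\,dt\to\int\varphi\,\delta\,dt.\tag{4.12}$$
We have $\Delta D'=O(h^\beta)$ and $\Delta R=O(h^{1+\beta})$ uniformly, and $h^{1+2\beta}=o(\nu_h)$. So we may replace $\Delta X$ by $\epsilon\Delta Z$. Put $\psi(t)=\varphi(t-\frac12)-\varphi(t)$. By (4.9) and periodicity, it remains to show that
$$\frac1{\epsilon\nu_h}\int\psi\,\Delta(\theta X)\,\Delta Z\,dt\to\int\psi\theta\,dt.$$

Use the identity
$$\Delta(\theta X)=\epsilon\theta\,\Delta Z+\theta\,\Delta R+\sum_\pm\big(\theta(t\pm h)-\theta(t)\big)\big(\epsilon Z_{t\pm h}+R_{t\pm h}\big).$$
The normalized contribution of the first term has mean $\int\psi\theta$ and, by (4.11), variance $O(h)$. The contribution of the second term is $O(h^{1+2\beta-2\alpha})$ almost surely.

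For the remaining terms, put $g=\psi\cdot(\theta(\cdot\pm h)-\theta)$. Then $\|g\|_\infty\le ch^\beta$ and $\|g\|_\infty\to0$. Since $E[Z_{t\pm h}\Delta Z_t]=O(h^{2\alpha})$, the integral $\int gZ_{t\pm h}\Delta Z\,dt$ has mean $o(\nu_h)$. By (4.11), its variance is $O(h^{2\alpha+1+2\beta})$.

With $M_t=\int_0^tg\,\Delta Z\,ds$, integration by parts gives
$$\Big|\int gR_{t\pm h}\Delta Z\,dt\Big|\le\|R\|_{C^1}\Big(|M_1|+\int_0^1|M_t|\,dt\Big).$$
By (4.10), the last factor also has second moment $O(h^{2\alpha+1+2\beta})$. After division by $\nu_h^2$, these two bounds are $O(h^{1+2\beta-2\alpha})$, which is summable over $h=2^{-j}$. The Borel–Cantelli lemma proves (4.12). Countably many functions $\varphi$ now determine $\delta$.

Next, we show that $(X_t,X_{t+1/2})$ is a nondegenerate Gaussian vector for $0<t<\frac12$. We have
$$X_t=x_t+\epsilon\int_0^t\exp\Big(\int_s^t\theta\Big)\,dG_s.$$
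Every Fourier mode of period $\frac12$ occurs in $dG$. Hence, for piecewise $C^1$ functions $\kappa$, the integral $\int\kappa\,dG$ has variance zero only if $\kappa(s)+\kappa(s+\frac12)=0$ for almost all $s\in(0,\frac12)$. For the kernel of $X_t$, this sum is positive on $(0,t)$ and zero on $(t,\frac12)$. For the kernel of $X_{t+1/2}$, it is positive on $(t,\frac12)$. The two sums are linearly independent, which proves nondegeneracy.

In particular, almost surely $D_t\ne0$ at all rational $t\in(0,\frac12)$. At these points (4.9) determines $\theta(t+\frac12)$ and then $\theta(t)$. Continuity determines the remaining values. ∎

The same nondegeneracy shows that, under $\theta$, the first equality in (4.9) almost surely fails for any other fixed continuous multiplier. This proves the remark on mutual singularity.

**Proof of Theorem 3.3 (b):** First suppose that $G$ is nonzero and has stationary increments. For $\kappa\in C_c^\infty(\mathbb R)$ with $\int\kappa=0$, the function
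$$g(t)=E\Big[G_t\int\kappa(s)G_s\,ds\Big]=\text{const}-\tfrac12\int\kappa(s)\,EG_{t-s}^2\,ds$$
is smooth and belongs to $\mathbb H$. Choose $t_1\in(0,1]$ with $EG_{t_1}^2>0$. Then $g(t_1)\neq0$ when $\kappa$ approximates the difference of the point masses at $t_1$ and $0$.

Now let $g$ be any nonzero $C^2$ function in $\mathbb H$, and choose $\beta+\frac12<r<\alpha'<\alpha$. Let $\theta$ be a centered stationary Gaussian process, independent of $G$, with spectral density $(1+\omega^2)^{-r}$. Its Cameron–Martin space on $[0,1]$ is $\mathbb K=W^{r,2}$. Its paths are Hölder of some order greater than $\beta$, so $P(\|\theta\|_{C^\beta}\le L)>0$.

Small balls for $\|G\|_\infty$ also have positive probability. By (2.2) and independence, there is therefore positive probability that $\|\theta\|_{C^\beta}\le L$ and $X$ has no zero. On this event the nonzero function $\phi=g'/X$ satisfies
$$\phi\in C^{\alpha'}\subset\mathbb K,\qquad V(\phi X)=g\in\mathbb H.$$
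Hence, for some rational $t$, there is positive probability that $\theta$ lies in the ball and $\operatorname{Var}(\theta(t)\mid X)>0$. Theorem 3.1 excludes exact recovery of $\theta(t)$ on the ball. ∎

## 5 Estimation of the Multiplier at the Rate $\epsilon$

Let $x_0\ne0$, $\frac12<H<1$ and $r=H-\frac12$. Consider
$$G_t=B^H_t+Z_t-Z_0,\qquad Z_t=\sum_{k\ge1}a_k(\xi_k\cos\omega_kt+\xi_k'\sin\omega_kt),\tag{5.1}$$
where the $\xi_k,\xi_k'$ are independent standard normal variables, independent of $B^H$. We assume that $1\le\omega_1<\omega_2<\cdots$, that $\omega_{k+1}-\omega_k\to\infty$, and that the series almost surely converges uniformly on $[0,1]$.

Condition $(A_2)$ holds. The space $\mathbb H$ consists of the functions
$$Vf+\sum_ka_k\big(c_k(\cos\omega_kt-1)+c_k'\sin\omega_kt\big),\qquad f\in W^{r,2},\quad\sum_k(c_k^2+c_k'^2)<\infty.\tag{5.2}$$
Since $\sum\omega_k^{-2}<\infty$ and $B^H\in W^{r,2}$, we have $VG\in\mathbb H$ almost surely. Thus $\mathcal N(G)$ contains the constants. Whether it contains other smooth functions depends on
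$$\Sigma=\sum_ka_k^2\,\omega_k^{2H-1}.$$

If $\Sigma<\infty$, then $E\|Z\|_{W^{r,2}}^2\le c\Sigma$. Hence $G\in W^{r,2}$ and $C^1\subset\mathcal N(G)$ almost surely.

Suppose that $\Sigma=\infty$. We show that almost surely every $\phi\in W^{2,2}\cap\mathcal N(G)$ is constant. Put $\omega_{-k}=-\omega_k$ and write $Z_t=\sum_{k\ne0}z_ke^{i\omega_kt}$. Almost surely,
$$\sum|z_k|^2<\infty,\qquad\sum|\omega_k|^{2r}|z_k|^2=\infty,\qquad B^H\in W^{r,2}.$$
Fix such a path and such a $\phi$. By (5.2), as distributions on $(0,1)$,
$$\phi Z=f+\sum_ku_ke^{i\omega_kt},\qquad f\in W^{r,2},\quad\sum_k|u_k/\omega_k|<\infty.\tag{5.3}$$

Write $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. Let $p\ge0$, let $g\in W^{p,2}(\mathbb R)$ be supported in $[0,1]$, and let the points $\tau_j$ be uniformly separated. The Plancherel–Pólya inequality states that
$$\sum_j(1+|\tau_j|)^{2p}|\hat g(\tau_j)|^2\le c\|g\|_{W^{p,2}}^2,\tag{5.4}$$
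where $c$ depends only on $p$ and the separation. It follows by applying the Cauchy–Schwarz inequality to $2\pi\hat g=\hat g*\hat\zeta$, where $\zeta\in C_c^\infty(\mathbb R)$ equals one on $[0,1]$.

For $N\ge1$ and a sequence $y$, define
$$\|y\|_N^2=\sum_k\mu_k^2|y_k|^2,\qquad\mu_k=\min(|\omega_k|^r,N/|\omega_k|).$$
Then $\|u\|_N$ and $\|z\|_N$ are finite, and $\|z\|_N\to\infty$ as $N\to\infty$. Also $\mu_k\le\mu_j(1+|\omega_k-\omega_j|)$.

For real $g\in W^{2,2}(\mathbb R)$ supported in $[0,1]$, let
$$(S_gy)_k=\sum_{j\ne k}\hat g(\omega_k-\omega_j)y_j.$$
Consider the symmetric matrix with zero diagonal and entries $|\hat g(\omega_k-\omega_j)|(1+|\omega_k-\omega_j|)$. By (5.4), its $k$-th row sum is at most $c(\sum_{j\ne k}|\omega_k-\omega_j|^{-2})^{1/2}$, which tends to zero as $|k|\to\infty$. Apply Schur's test separately to a finite part of $y$ and to its tail. For each $\eta>0$, this gives
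$$\|S_gy\|_N\le\eta\|y\|_N+c(\eta,g,y)\quad\text{for all }N.\tag{5.5}$$

Testing (5.3) against $\varphi(t)e^{-i\omega_kt}$, with real $\varphi\in C_c^\infty(0,1)$, we obtain
$$\Big(\int\varphi\phi\Big)z+S_{\varphi\phi}z=\Big(\int\varphi\Big)u+S_\varphi u+\big(\widehat{\varphi f}(\omega_k)\big)_k.$$
By (5.4), the last sequence is bounded in $\|\cdot\|_N$ uniformly in $N$. Taking $\int\varphi=1$ and using (5.5), we get $\|u\|_N=O(\|z\|_N)$. Taking any $\varphi$ with $\int\varphi=0$, we then get
$$\Big|\int\varphi\phi\Big|\,\|z\|_N=o(\|z\|_N).$$
Hence $\int\varphi\phi=0$ for all such $\varphi$, and $\phi$ is constant. By Theorem 3.2, $\theta(t)-\int_0^1\theta$ is exactly recoverable on $W^{2,2}$ for every $t$.

We now turn to the risk as $\epsilon\to0$. For an integer $k\ge2$, $L>0$ and $t_0\in(0,1)$, let
$$\mathcal R(\epsilon)=\inf_F\ \sup_{\|\theta\|_{C^k}\le L}E|F(X)-\theta(t_0)|.$$
If $\Sigma=\infty$, only the number $\int_0^1\theta=\log(x_1/x_0)$ remains to be estimated. By (2.2), the estimator $\log\max(X_1/x_0,e^{-L})$ has error at most $\epsilon e^{2L}\|G\|_\infty/|x_0|$. Thus $\mathcal R(\epsilon)\le c\epsilon$, and the same bound holds for loss in the uniform norm.

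For the lower bounds, take $\theta=\xi\phi_\epsilon$, where $\xi$ is standard normal and independent of $G$, and $\|\phi_\epsilon\|_{C^k}\le L/2$. By Theorem 3.1, $\xi$ is conditionally normal given $X$, with variance
$$\big(1+\epsilon^{-2}|V(\phi_\epsilon X)|_{\mathbb H}^2\big)^{-1}.$$
Suppose that $|V(\phi_\epsilon X)|_{\mathbb H}=O_P(\epsilon)$. Then every estimator misses $\xi$ by a fixed positive amount with probability at least $\frac12$. Since $P(|\xi|>2)<\frac14$, it follows that $\mathcal R(\epsilon)\ge c|\phi_\epsilon(t_0)|$.

Write $X=R+\epsilon G$, where $\|R\|_{C^1}=O_P(1)$. Because $VG\in\mathbb H$, the constant function $\phi_\epsilon=\epsilon$ satisfies these requirements for small $\epsilon$. This gives $\mathcal R(\epsilon)\ge c\epsilon$.

If $\Sigma<\infty$, take instead $\phi_\epsilon(t)=h^k\psi((t-t_0)/h)$, where $h^{k+1-H}=\epsilon$ and $\psi$ is a sufficiently small smooth bump with $\psi(0)\neq0$. Then $\|\phi_\epsilon\|_{W^{r,2}}\le c\epsilon$, and
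$$|V(\phi_\epsilon X)|_{\mathbb H}\le c\|\phi_\epsilon\|_{W^{r,2}}\|R\|_{C^1}+c\epsilon\|\phi_\epsilon\|_{C^1}\|G\|_{W^{r,2}}=O_P(\epsilon).$$
Thus $\mathcal R(\epsilon)\ge ch^k$. In this case $C^1\subset\mathcal N(G)$, so condition (iii) of Theorem 3.2 fails for every nonzero functional on $W^{2,2}$, with an operator $A$ of rank one. We have proved the following result.

**Theorem 5.1:** *Let $G$ be given by (5.1), and let $x_0\ne0$.*

*(a) If $\sum_j a_j^2\omega_j^{2H-1}=\infty$, then every multiplier in $W^{2,2}$ is exactly recoverable up to an additive constant, at every noise level. Moreover $\mathcal R(\epsilon)\asymp\epsilon$ as $\epsilon\to0$.*

*(b) If $\sum_j a_j^2\omega_j^{2H-1}<\infty$, then no nonzero continuous linear functional is exactly recoverable on a ball of $W^{2,2}$. Moreover $\mathcal R(\epsilon)\ge c\,\epsilon^{k/(k+1-H)}$ for small $\epsilon$.*

**Remarks:** Part (b) includes fractional Brownian motion itself. Now add an independent Gaussian Weierstrass process, with $\omega_j=2^j$ and $a_j=2^{-j\alpha}$, $\alpha>0$. The covariance of the noise increases, yet the minimax rate improves to $\epsilon$ exactly when $\alpha\le H-\frac12$.
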